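# Stability Is Equivalent to Propagation of Chaos: Dimension-Free Finite Particle Guarantees via Virtual Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Many sampling and optimization algorithms are analyzed in their population (infinite-particle) limit and run with $n$ particles. General comparisons between the two require $n$ to be exponential in the running time. Polynomial bounds are known under structural assumptions, or after modifying the algorithm with the virtual particles of Das and Nagaraj. We determine when the *unmodified* algorithm needs only polynomially many particles. For every system with bounded interaction features and independent noise, a guarantee holds with high confidence for polynomially many particles if and only if, up to a small loss of accuracy, the population limit retains it under inverse-polynomial errors in the mean field. This follows from a two-sided, non-asymptotic large deviation bound with the exact rate function, absolute constants, and an error term that is *linear* in time. We also show that the worst-case error of the particle method is determined, up to a factor linear in time, by the Hellinger modulus of continuity of the population dynamics at the single scale $n^{-1/2}$. Up to that factor, no algorithm using $n$ initial samples does better. We assume no convexity, gradient structure, mixing or spatial regularity. Examples show that the dependence on time is optimal up to a logarithm and that the noise cannot be removed.

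## 1 Introduction

Sampling from a density $\pi^\star\propto e^{-F}$, minimizing a free energy, and training a wide two-layer network can all be done with $n$ particles that interact through their empirical measure. A typical update is

$$X^i_{t+1}=a_t(X^i_t)+\gamma\, b_t(X^i_t,M_t)+\sigma\sqrt\gamma\,Z^i_t,\qquad M_t=\frac1n\sum_{j=1}^n\phi(X^j_t).\tag{1}$$

Here $\phi$ is a feature map into a Hilbert space, $M_t$ is the *mean field*, and the $Z^i_t$ are independent standard Gaussians. Stein Variational Gradient Descent (SVGD) [2] has this form with $\sigma=0$. Noisy SVGD and mean-field Langevin algorithms have $\sigma>0$.

These algorithms are best understood in the population limit $n\to\infty$. Propagation of chaos transfers that understanding to finite $n$, but its general estimates grow exponentially in time [6, 7, 8]. For SVGD, this route gave the rate $1/\sqrt{\log\log n}$ [3]. Better bounds use convexity or functional inequalities [9, 10], derivative bounds on the limiting flow [12, 13], or properties of a particular algorithm [4, 11]. All of these are sufficient conditions.

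Das and Nagaraj [1] avoided the exponential loss by changing the algorithm. They estimate the mean field from a fresh batch of *virtual particles* at each step. Given the virtual particles, the law of the remaining particles follows the population dynamics with small errors in the field, so any analysis that tolerates such errors applies. Tankala, Nagaraj and Raj [5] extended this method to mean-field Langevin dynamics.

We show that tolerance to field errors is also the exact condition under which the ordinary system (1) works. Virtual particles appear only in our proofs, where we choose them from among the particles that the algorithm already has.

### 1.1 Contributions

Time enters our bounds through $\kappa T$, where $T$ is the number of steps and $\kappa$ is the sensitivity of one step to the field. For (1), $\kappa T=B^2\gamma T/(2\sigma^2)$, where $B$ is the Lipschitz constant of $b_t(x,\cdot)$.

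| Result | Algorithm | Hypothesis on the population limit | Dependence on time | Converse |
|---|---|---|---|---|
| [6, 7] | ordinary | Lipschitz or bounded drift | exponential | no |
| [9, 10] | ordinary | gradient flow, functional inequalities | uniform | no |
| [12, 13] | ordinary | derivative bounds on the flow | through those bounds | no |
| [11] | ordinary, noiseless | conditions on two-layer networks | polynomial | no |
| [1, 5] | virtual particles | descent lemma | polynomial | no |
| **Corollary 1** | **ordinary** | **tolerance to field errors** | **linear** | **yes** |
| **Theorem 2** | **ordinary** | **Hellinger modulus at one scale** | **sum of moduli** | **yes** |

*Table 1: Finite-particle guarantees. The last column records whether the hypothesis is shown to follow from the accuracy of the particle system.*

**Non-Asymptotic Large Deviations.** Theorem 1 determines the log-probability of any event for $(M_0,\dots,M_T)$, up to a small enlargement of the event, a factor $1\pm\theta$, and an additive term $O(1+\kappa T/\theta^2)$. The classical rate function therefore remains valid whenever $\kappa T+\log T=o(n)$, in any dimension.

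**An Equivalence Theorem.** Suppose a property of the population limit survives field errors of size $\rho$. Then $O((\kappa T+\log T)/\rho^2)$ particles have it up to error $2\rho$. Conversely, a property that $n$ particles have with high confidence survives field errors of size $n^{-1/2}$ (Corollary 1). This is a mean-field counterpart of the Lax equivalence theorem [18].

**Optimality of the Particle Method.** Theorem 2 bounds the error at every time by the Hellinger modulus of the population flow. The same modulus bounds the error of every algorithm from below. A summable modulus gives uniform-in-time propagation of chaos at rate $n^{-1/2}$ (Corollary 2).

### 1.2 Technical Challenges

**Avoiding Grönwall's Inequality.** The usual argument compares the particles with independent copies of the population process. The cost of this comparison involves the error being estimated, which produces exponential growth. We compare instead with a system driven by a subset of its own particles. Exchangeability alone controls the cost, even for unstable dynamics and after conditioning on a rare event.

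**Applying Stability in a Strong Metric.** The necessary stability condition is stated in Hellinger distance, in which empirical measures need not converge. We replace the empirical measure by the conditional law of one particle given the past of the virtual ones. With a random number of virtual particles, this law has local Hellinger error $O(n^{-1/2})$ at all times.

## 2 Notation and Problem Setup

Let $\mathcal X$ be a standard Borel space and $\mathcal H$ a separable Hilbert space with closed unit ball $\mathbb B$. Fix a measurable map $\phi:\mathcal X\to\mathbb B$ and write $\phi(\mu)=\int\phi\,d\mu$. An algorithm is a sequence of Markov kernels $p_t(x,m)$ from $\mathcal X\times\mathbb B$ to $\mathcal X$.

The **particle system** starts from i.i.d. samples $X^1_0,\dots,X^n_0$ of $\mu_0$. At step $t$ it forms $M_t=\frac1n\sum_i\phi(X^i_t)$ and draws $X^i_{t+1}\sim p_t(X^i_t,M_t)$, independently over $i$. We write $\mathbf P$ for its law up to time $T\ge1$, and $M=(M_0,\dots,M_T)$.

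The **population limit** is
$$\mu_{t+1}=\int p_t(x,\phi(\mu_t))\,\mu_t(dx).$$
We write $S_{s,t}$ for the map that takes a law at time $s$ to the resulting law at time $t$.

For a fixed sequence $v$ in $\mathbb B$, let $\Gamma[v]$ be the law on $\mathcal X^{T+1}$ of the Markov chain with initial law $\mu_0$ and kernels $p_t(\cdot,v_t)$. For a path law $\nu$ with marginals $\nu_t$, put $\phi(\nu)=(\phi(\nu_t))_{t\le T}$. Distances in $\mathcal H^{T+1}$ use the norm $\|m\|_\infty=\max_t\|m_t\|$.

We write $\mathsf{KL}$ for relative entropy, $\mathsf R_\alpha$ for Rényi divergence, and $\mathsf H(\mu,\mu')=\|\sqrt{\mu}-\sqrt{\mu'}\|_{L^2}$ for Hellinger distance. For a random variable $Y$, $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. Finally, $\ell=1+\log(2T+2)$.

**Definition 1 (Inexact Trajectory).** The law $\Gamma[v]$ is a *$\rho$-inexact trajectory* if $\|v_t-\phi(\Gamma[v]_t)\|\le\rho$ for all $t<T$.

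This is the population dynamics from $\mu_0$, with an arbitrary error of norm at most $\rho$ in the field at each step.

**Definition 2 (Hellinger Modulus).**
$$\omega_{s,t}(r)=\sup\big\{\|\phi(S_{s,t}\mu)-\phi(S_{s,t}\mu')\|:\ \mathsf H(\mu,\mu')\le r\big\}.$$

**Organization.** Section 3 reviews the population limit and Section 4 explains the main comparison. Sections 5 and 6 give the assumptions and results. Section 7 outlines the proofs, which are completed in the appendices.

## 3 Background on Population-Limit Dynamics

In the virtual particle method [1, 5], the field $v_t$ is the average of $\phi$ over $K$ particles that have not been used before. The real particles are conditionally i.i.d. with law $\Gamma[v]$, and the field errors have order $K^{-1/2}$. Tolerance $\rho$ therefore costs about $T/\rho^2$ virtual particles.

For the ordinary system, large deviation theory [14, 15, 16] assigns costs to a path law $\nu$ and to a set $A\subset\mathcal H^{T+1}$:

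$$I(\nu)=\mathsf{KL}\big(\nu\,\|\,\Gamma[\phi(\nu)]\big),\qquad J(A)=\inf\{I(\nu):\phi(\nu)\in A\}.$$

The cost $I$ vanishes only at the population trajectory. The classical theorems describe $\mathbf P(M\in A)$ through $e^{-nJ(A)}$ as $n\to\infty$, with the model and the horizon fixed.

## 4 Algorithm and Intuition

Call particles $1,\dots,K$ virtual, and set $V_t=\frac1K\sum_{i\le K}\phi(X^i_t)$. Let $\mathbf P^V$ be the law of the auxiliary algorithm in which *every* particle uses $V_t$ in place of $M_t$. Under $\mathbf P^V$ the virtual particles evolve on their own. Given their paths, the other particles are i.i.d. with law $\Gamma[V]$.

Under any exchangeable law, the virtual particles are a sample without replacement from the whole system. Hence $\mathbb E\|V_t-M_t\|^2\le1/K$, however far the system has moved from its population limit. If changing the field by $e$ costs at most $\kappa\|e\|^2$ in relative entropy per particle and per step, then

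$$\mathsf{KL}(\mathbf P\,\|\,\mathbf P^V)\le\kappa T\,n/K.$$

For $K$ proportional to $n$, this is $O(\kappa T/n)$ per particle. So the conditional law of a non-virtual particle nearly solves the population dynamics. To keep track of such laws, define

$$\mathcal F^j_t=\sigma(X^i_u:\ i\le j,\ u\le t),\qquad \nu^{j,t}=\mathrm{Law}\big(X^{j+1}_0,\dots,X^{j+1}_t\mid\mathcal F^j_t\big).$$

## 5 Assumptions

Besides $\|\phi\|\le1$, our main results need one assumption.

**Assumption 1 (Noisy Response to the Field).** There is $\kappa>0$ such that, for all $t$, all $x$, all $m,m'\in\mathbb B$ and all $\alpha>1$,
$$\mathsf R_\alpha\big(p_t(x,m)\,\|\,p_t(x,m')\big)\le\alpha\kappa\|m-m'\|^2 .$$

This is the condition that defines concentrated differential privacy [19]. The update (1) satisfies it with $\kappa=\gamma B^2/(2\sigma^2)$ whenever $b_t(x,\cdot)$ is $B$-Lipschitz. The dependence on $x$ need only be measurable. By data processing, the Gaussian step may be followed by a projection, or may act only on a momentum variable. Two examples follow.

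- **Noisy SVGD.** Let $h(\cdot,y)=k(\cdot,y)\nabla F(y)-\nabla_2k(\cdot,y)$ have RKHS norm at most $\xi$, as it does for standard kernels and Lipschitz $F$. Take $\phi(y)=h(\cdot,y)/\xi$ and $b(x,m)=-\xi m(x)$, and put any Langevin drift in $a_t$. Then $B=\xi\sup_x\sqrt{k(x,x)}$, and $\xi\|\phi(\mu)-\phi(\mu')\|$ is the Kernel Stein Discrepancy between $\mu$ and $\mu'$.
- **Two-layer networks.** For a neuron $\psi(x,\cdot)$ bounded by $1$, take $\phi(x)=\psi(x,\cdot)$ in $L^2$ of the data distribution. Then $M_t$ is the function computed by the network. For the square loss, a field error is a perturbation of the labels.

The next assumption is used only in Corollary 3. On $\mathbb R^d$, define

$$\mathcal E(\mu)=\Psi(\phi(\mu))+\int U\,d\mu+\frac{\sigma^2}2\int\log\mu\,d\mu,\qquad U_m=U+\langle\nabla\Psi(m),\phi\rangle,$$

$$\mathcal D(\mu)=\int\Big|\nabla U_{\phi(\mu)}+\frac{\sigma^2}2\nabla\log\mu\Big|^2d\mu .$$

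**Assumption 2 (Smooth Free Energy with a Polyak–Łojasiewicz Inequality).** The maps $\Psi,U,\phi$ are $C^1$, the map $\phi$ is $(L/B)$-Lipschitz, and for $m,m'\in\mathbb B$,
$$|\nabla U_m(x)-\nabla U_{m'}(x')|\le L|x-x'|+B\|m-m'\|.$$
On densities with finite second moment, $\mathcal E_*=\inf\mathcal E$ is finite and $\mathcal D\ge2\lambda(\mathcal E-\mathcal E_*)$ for some $\lambda>0$. The law $\mu_0$ is such a density, with $\Delta=\mathcal E(\mu_0)-\mathcal E_*<\infty$.

## 6 Results

### 6.1 A Fixed Initial Law

Our first result is proved in Appendix B.

**Theorem 1 (Non-Asymptotic Large Deviations).** *Let Assumption 1 hold, let $\theta,r\in(0,1]$, and let $n\ge1800\,\ell/(\theta r)^2$. For a Borel set $A\subset\mathcal H^{T+1}$, let $A^{+r}$ be its closed $r$-neighborhood, and let $A^{-r}$ be the set of points whose closed $r$-ball lies in $A$. Then*

$$(1-\theta)\,nJ(A^{+r})-\frac{400\,\kappa T}{\theta^2}\ \le\ -\log\mathbf P(M\in A)\ \le\ (1+\theta)\,nJ(A^{-r})+\frac{13\,\kappa T}{\theta}+1 .$$

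A guarantee for an algorithm is a set $\mathcal G$ of acceptable mean-field trajectories. It may require a small final loss, a small average Stein discrepancy, or closeness to the population trajectory.

**Corollary 1 (Equivalence of Stability and Finite-Particle Accuracy).** *Let Assumption 1 hold, let $\mathcal G\subset\mathcal H^{T+1}$ be Borel, and let $\rho,\epsilon,\delta\in(0,1]$.*

1. *Suppose $\phi(\nu)\in\mathcal G$ for every $\rho$-inexact trajectory $\nu$. If*
$$n\ge\frac{7200\,\big(\ell+\kappa T+\log(1/\delta)\big)}{\rho^2},$$
*then $\operatorname{dist}(M,\mathcal G)\le2\rho$ with probability at least $1-\delta$.*
2. *Suppose $\mathbf P(M\notin\mathcal G)<e^{-28\kappa T-1}$ for some $n\ge7200\,\ell/\epsilon^2$. Then $\operatorname{dist}(\phi(\nu),\mathcal G)\le\epsilon$ for every $n^{-1/2}$-inexact trajectory $\nu$.*

The confidence required in part 2 costs only a constant factor in part 1. Up to these losses of accuracy and the sampling requirement $\ell/\epsilon^2$, a guarantee with tolerance $\rho$ thus needs between $\rho^{-2}$ and $O((\ell+\kappa T)\rho^{-2})$ particles at that confidence.

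**Comparison with Prior Works.** The large deviation principles of [14, 15, 16] are asymptotic at fixed $T$. The general estimate of Lacker [7, Theorem 2.2] has a sharp rate in $n$, but requires $n$ exponential in the horizon. For (1), part 1 needs $O((\ell+B^2\gamma T/\sigma^2)/\rho^2)$ particles, whereas the virtual particle method needs about $T/\rho^2$. For small step sizes, reusing particles is therefore cheaper than discarding them.

### 6.2 All Initial Laws and All Times

Let $\mathsf{Err}_{s,T}(n)$ be the supremum over $\mu$ of $\|M_T-\phi(S_{s,T}\mu)\|_2$, for the particle system started from $\mu$ at time $s$. Let $\mathsf{Opt}_{s,T}(n)$ be the infimum of the same worst-case error over all randomized estimators based on $n$ i.i.d. samples of $\mu$. An estimator knows the kernels and has unlimited computation. The next result is proved in Appendix C.

**Theorem 2 (The Hellinger Modulus Determines the Error).** *Under Assumption 1, for all $n,T\ge1$ and $0\le s\le T$,*

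$$\frac14\,\omega_{s,T}(n^{-1/2})\ \le\ \mathsf{Opt}_{s,T}(n)\ \le\ \mathsf{Err}_{s,T}(n)\ \le\ \frac{41}{\sqrt n}+512\,\kappa\sum_{u=s+1}^T\omega_{u,T}(n^{-1/2}).$$

*In particular,*
$$\max_s\mathsf{Err}_{s,T}(n)\le\frac{41}{\sqrt n}+2048\,\kappa T\,\max_s\mathsf{Opt}_{s,T}(n).$$

**Corollary 2 (Long-Time Propagation of Chaos).** *Let Assumption 1 hold. Suppose $\omega_{s,t}(n^{-1/2})\le\Lambda_{t-s}/\sqrt n$ for all $s\le t\le T$, and put $\Lambda=41+512\,\kappa\sum_{u<T}\Lambda_u$. Let $\mu$ be the population path law. Then*

$$\max_{t\le T}\mathbb E\|M_t-\phi(\mu_t)\|^2\le\frac{\Lambda^2}n,\qquad \mathsf{KL}(\mathbf P\,\|\,\mu^{\otimes n})\le\kappa T\Lambda^2 .$$

Polynomial growth of $\Lambda_u$ gives polynomial bounds. If $\Lambda_u$ is summable, the first bound is uniform in time.

**Comparison with Prior Works.** The semigroup method [12, 13] also derives propagation of chaos from stability. It uses differentiability of the flow in its initial law, with quantitative control beyond first order. Theorem 2 uses no derivatives and no information below the scale $n^{-1/2}$, which is why it has a converse.

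### 6.3 Non-Convex Mean-Field Optimization

Corollary 1 reduces a finite-particle analysis to a descent lemma with inexact gradients. We give one example, proved in Appendix D.

**Corollary 3 (Noisy Particle Gradient Descent).** *Let Assumption 2 hold. Run (1) with $a_t(x)=x$, $b_t(x,m)=-\nabla U_m(x)$, $\gamma\le1/(9L)$, and $n$ as in part 1 of Corollary 1. With probability at least $1-\delta$, there is a density $\mu$ with $\|M_T-\phi(\mu)\|\le3\rho$ and*

$$\mathcal E(\mu)-\mathcal E_*\le e^{-\lambda\gamma T}\Delta+\frac{3B^2\rho^2+13L^2\sigma^2\gamma d}{\lambda}.$$

**Comparison with Prior Works.** Guarantees based on the mean-field constant $\lambda$ were obtained for the virtual particle algorithm in [5]. For pairwise interactions in continuous time, Wang [10] proves uniform-in-time bounds for the ordinary system under additional coercivity and log-Sobolev assumptions. Corollary 3 treats the ordinary discrete-time algorithm with a general $\Psi$.

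### 6.4 Lower Bounds

The following examples are constructed in Appendix E.

**Theorem 3 (Sharpness).** *For every sufficiently large $n$, the following hold.*

1. *For $100\le T\le\sqrt n/4$, there is a system with $\kappa=8$ and $\omega_{s,T}(r)\le3r$ for all $s,r$, such that $\mathsf{Err}_{0,T}(n)\ge T/(8\sqrt n)$.*
2. *There is a system with $\mathcal H=\mathbb R$, $\kappa=200$ and $T=O(n\log n)$ such that $\phi(\Gamma[v]_T)=0$ for every $v$, but $\mathbf P(M_T\ge1/2)\ge0.9$.*
3. *There is a deterministic system with $T=\lceil\log_2(n+1)\rceil$, whose update is $2$-Lipschitz in the field and in the moving coordinate, such that $\|M_T-\phi(\Gamma[v]_T)\|\ge1/2$ for every $v$.*

Part 1 shows that the sum in Theorem 2 cannot be improved in general. Part 2 shows that the term $\kappa T$ in part 1 of Corollary 1, and hence in the first inequality of Theorem 1, is optimal up to a logarithm. Part 3 shows that without noise a stable guarantee can require exponentially many particles.

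## 7 Proof Sketch

Assumption 1 holds throughout this section. The first lemma gives the cost of changing the field.

**Lemma 1 (Change of Field).** *Let $\mathbf R,\mathbf R'$ be the laws of two systems of $n\ge1$ particles with the same initial law. At step $t$, their particles move independently by $p_t(X^i_t,W_t)$ and $p_t(X^i_t,W'_t)$ respectively, where $W_t,W'_t$ are $\mathbb B$-valued functions of the current configuration. For every law $\mathbf Q$ and every $\eta>0$,*

$$\mathsf{KL}(\mathbf Q\|\mathbf R')\le(1+\eta)\,\mathsf{KL}(\mathbf Q\|\mathbf R)+(1+\eta^{-1})\,n\kappa\sum_{t<T}\mathbb E_{\mathbf Q}\|W_t-W'_t\|^2 .$$

*Moreover, step $t$ contributes at most $n\kappa\,\mathbb E_{\mathbf R}\|W_t-W_t'\|^2$ to the chain rule for $\mathsf{KL}(\mathbf R\|\mathbf R')$.*

The second lemma is the law of large numbers that replaces Grönwall's inequality.

**Lemma 2 (Exchangeable Sampling).** *Consider any exchangeable law of $n$ paths. Let $K\le j\le n-K$ and $u\le t\le T$, and let $\nu=\nu^{j,t}$ be computed under this law. Then*

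$$\|V_u-M_u\|_2\le\frac1{\sqrt K},\qquad\|\phi(\nu_u)-V_u\|_2\le\frac2{\sqrt K},\qquad\mathbb E\max_{u\le t}\|\phi(\nu_u)-M_u\|^2\le\frac{72\,\ell}K .$$

Together they bound the population cost $I$ by the $n$-particle relative entropy.

**Lemma 3 (Entropy Inequality).** *Let $\mathbf Q$ be exchangeable, $K\le n/2$ and $\eta\in(0,1]$. With $\nu=\nu^{K,T}$ computed under $\mathbf Q$,*

$$\mathbb E_{\mathbf Q}\,I(\nu)\le\frac{(1+\eta)^2}{n-K}\,\mathsf{KL}(\mathbf Q\|\mathbf P)+\frac{16\,\kappa T}{\eta K}.$$

Taking $\mathbf Q=\mathbf P(\cdot\mid M\in A)$ gives the first inequality of Theorem 1. The second follows by comparing $\mathbf P$ with a product law.

For Theorem 2 we need an estimate that does not deteriorate with time. Let $n\ge4$ and $K=\lfloor n/4\rfloor$. Choose $j$ uniformly from $\{K,\dots,2K-1\}$, independently of the particles. Let $\tilde\mu_t$ be the time-$t$ marginal of $\nu^{j,t}$ under $\mathbf P$. This is the analogue of the random measure $\mu_t|\mathcal F_t$ in [1].

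**Lemma 4 (Local Consistency at All Times).** *Put $w=\max\{1,\lfloor1/(16\kappa)\rfloor\}$. Whenever $s\le t\le s+w$,*

$$\big\|\mathsf H(\tilde\mu_t,S_{s,t}\tilde\mu_s)\big\|_2\le29\sqrt{\kappa w/n}.$$

Theorem 2 follows by propagating each local error to time $T$ with the population flow.

## 8 Conclusion

For noisy mean-field algorithms, a guarantee holds with polynomially many particles exactly when the population limit has it stably. The remaining work for a given algorithm is a deterministic stability analysis. Our results do not cover unbounded features or noiseless SVGD, and they do not settle the conjecture of [1] on the rates of Global Batch SVGD. By part 3 of Theorem 3, an equivalence for noiseless algorithms must use additional structure.

## References

1. A. Das, D. Nagaraj. Provably fast finite particle variants of SVGD via virtual particle stochastic approximation. NeurIPS, 2023.
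2. Q. Liu, D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. NeurIPS, 2016.
3. J. Shi, L. Mackey. A finite-particle convergence rate for Stein variational gradient descent. arXiv:2211.09721.
4. S. Banerjee, K. Balasubramanian, P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469.
5. C. Tankala, D. Nagaraj, A. Raj. Beyond propagation of chaos: a stochastic algorithm for mean field optimization. arXiv:2503.13115.
6. A.-S. Sznitman. Topics in propagation of chaos. Saint-Flour Lecture Notes, 1991.
7. D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. arXiv:2105.02983.
8. S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
9. F. Chen, Z. Ren, S. Wang. Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.
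10. S. Wang. Large-scale concentration and relaxation for mean-field Langevin particle systems. arXiv:2508.16428.
11. M. Glasgow, D. Wu, J. Bruna. Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv:2504.13110.
12. S. Mischler, C. Mouhot, B. Wennberg. A new approach to quantitative propagation of chaos for drift, diffusion and jump processes. Probab. Theory Related Fields, 2015.
13. F. Delarue, A. Tse. Uniform in time weak propagation of chaos on the torus. arXiv:2104.14973.
14. D. Dawson, J. Gärtner. Large deviations from the McKean–Vlasov limit for weakly interacting diffusions. Stochastics, 1987.
15. A. Budhiraja, P. Dupuis, M. Fischer. Large deviation properties of weakly interacting processes via weak convergence methods. Ann. Probab., 2012.
16. M. Fischer. On the form of the large deviation rate function for the empirical measures of weakly interacting systems. arXiv:1208.0472.
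17. D. Donoho, R. Liu. Geometrizing rates of convergence, II. Ann. Statist., 1991.
18. P. Lax, R. Richtmyer. Survey of the stability of linear finite difference equations. Comm. Pure Appl. Math., 1956.
19. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
20. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
21. A. Blum, M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML, 2015.
22. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab., 1994.
23. W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc., 1963.
24. S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS, 2019.
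25. Z. Wang, X. Zhao. Quantitative convergence for sequential interacting diffusions via incremental relative entropy. arXiv:2602.01641.
26. S. Chatterjee, A. Dembo. Nonlinear large deviations. Adv. Math., 2016.
27. T. Austin. Multi-variate correlation and mixtures of product measures. Kybernetika, 2020.
28. F. Bolley, A. Guillin, C. Villani. Quantitative concentration inequalities for empirical measures on non-compact spaces. Probab. Theory Related Fields, 2007.
29. K. Balasubramanian, S. Banerjee, A. Korba. Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149.
30. S. Banerjee, D. Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827.

## Appendix A. Preliminaries

We use the chain rule, data processing, and the standard inequalities

$$\|\phi(\mu)-\phi(\mu')\|\le2\,\mathsf{TV}(\mu,\mu')\le\min\big\{2\mathsf H(\mu,\mu'),\sqrt{2\,\mathsf{KL}(\mu\|\mu')}\big\},\qquad\mathsf H^2\le\mathsf{KL}.\tag{2}$$

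Pinelis' inequality [22, Theorem 3.5] states that the sum of $K$ independent centered vectors in a Hilbert space, each of norm at most $c$, has norm at least $x$ with probability at most $2e^{-x^2/(2Kc^2)}$.

Let $\bar Y$ be the average of $K$ i.i.d. elements of $\mathbb B^{T+1}$. Taking $c=2$ and a union bound over time gives
$$\mathbb P\big(\|\bar Y-\mathbb E\bar Y\|_\infty^2\ge x\big)\le(2T+2)e^{-Kx/8}.$$
Integrating this tail gives the second bound below. The first is the usual variance bound.

$$\mathbb E\|\bar Y_t-\mathbb E\bar Y_t\|^2\le\frac1K,\qquad\mathbb E\|\bar Y-\mathbb E\bar Y\|^2_\infty\le\frac{8\ell}K.\tag{3}$$

### A.1 Proof of Lemma 1

Fix a time and a history. Let $R,R'$ be the two laws of the next configuration, and put $c=n\kappa\|W_t-W'_t\|^2$. Rényi divergence is additive over products, so $\mathsf R_\alpha(R\|R')\le\alpha c$. Letting $\alpha\downarrow1$ gives $\mathsf{KL}(R\|R')\le c$, which is the last assertion.

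Let $Q$ satisfy $\mathsf{KL}(Q\|R)<\infty$. The Donsker–Varadhan inequality, applied to $\eta^{-1}\log(dR/dR')$, gives

$$\mathbb E_Q\log\frac{dR}{dR'}\le\eta\,\mathsf{KL}(Q\|R)+\mathsf R_{1+1/\eta}(R\|R').$$

Adding $\mathsf{KL}(Q\|R)$ to both sides yields
$$\mathsf{KL}(Q\|R')\le(1+\eta)\mathsf{KL}(Q\|R)+(1+\eta^{-1})c.$$
Apply this to the conditional laws of $\mathbf Q$ given the history, and sum by the chain rule. The time-zero terms agree. ∎

### A.2 Proof of Lemma 2

For $E\subset\{1,\dots,n\}$, let $M^E_u$ be the average of $\phi(X^i_u)$ over $i\in E$. We first show that

$$\mathbb E\|M^E_u-M_u\|^2\le\frac1{|E|},\qquad\mathbb E\|M^E-M\|_\infty^2\le\frac{8\ell}{|E|}.\tag{4}$$

By exchangeability, we may take $E$ uniformly random of the given size and condition on all paths. We then use Hoeffding's comparison [23]. Draw $|E|$ indices with replacement, and generate $E$ as a uniform set of the required size containing them. By symmetry, $E$ is uniform, and given $E$ each draw is uniform on $E$. So $M^E$ is the conditional expectation of the with-replacement average given $E$. Jensen's inequality and (3) prove (4).

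Taking $E=\{1,\dots,K\}$ gives the first assertion. Now take $E=\{j+1,\dots,n\}$, so that $|E|\ge K$. These particles all have conditional law $\nu$ given $\mathcal F^j_t$, and $V_u$ is $\mathcal F^j_t$-measurable. Therefore

$$\phi(\nu_u)-V_u=\mathbb E\big[(M^E_u-M_u)+(M_u-V_u)\mid\mathcal F^j_t\big].$$

By Jensen's inequality and (4), this has $L^2$ norm at most $2/\sqrt K$, and its maximum over $u\le t$ has $L^2$ norm at most $2\sqrt{8\ell/K}$. Adding $V_u-M_u$ raises the latter bound to $3\sqrt{8\ell/K}$. ∎

## Appendix B. Analysis for a Fixed Initial Law

### B.1 Proof of Lemma 3

Lemmas 1 and 2 give

$$\mathsf{KL}(\mathbf Q\|\mathbf P^V)\le(1+\eta)\mathsf{KL}(\mathbf Q\|\mathbf P)+(1+\eta^{-1})\frac{\kappa Tn}K.\tag{5}$$

Under $\mathbf P^V$, the last $n-K$ paths have conditional law $\Gamma[V]^{\otimes(n-K)}$ given $\mathcal F^K_T$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. The chain rule therefore gives

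$$(n-K)\,\mathbb E_{\mathbf Q}\mathsf{KL}(\nu\|\Gamma[V])\le\mathsf{KL}(\mathbf Q\|\mathbf P^V).\tag{6}$$

For each realization of the virtual paths, apply Lemma 1 with one particle and the fixed fields $V$ and $\phi(\nu)$. Taking expectations and using Lemma 2,

$$\mathbb E_{\mathbf Q}I(\nu)\le(1+\eta)\,\mathbb E_{\mathbf Q}\mathsf{KL}(\nu\|\Gamma[V])+(1+\eta^{-1})\frac{4\kappa T}K.\tag{7}$$

Combine (5)–(7). In the error terms, use $1+\eta\le2$, $1+\eta^{-1}\le2/\eta$ and $n/(n-K)\le2$. ∎

### B.2 Proof of Theorem 1

Put $\eta=\theta/5$ and $p=\mathbf P(M\in A)$. The hypothesis on $n$ reads $n\ge72\ell/(\eta r)^2$.

**First inequality.** We may assume $p>0$. The law $\mathbf Q=\mathbf P(\cdot\mid M\in A)$ is exchangeable, and $\mathsf{KL}(\mathbf Q\|\mathbf P)=\log(1/p)$. Take $K=\lceil\eta n\rceil$, so that $\eta n\le K\le2\eta n\le n/2$. Let $\nu=\nu^{K,T}$ under $\mathbf Q$.

By Lemma 2 and Markov's inequality,
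$$\mathbf Q\big(\|\phi(\nu)-M\|_\infty>r\big)\le\frac{72\ell}{Kr^2}\le\eta.$$
Since $M\in A$ almost surely under $\mathbf Q$, we have $I(\nu)\ge J(A^{+r})$ with probability at least $1-\eta$. Lemma 3 gives

$$(1-\eta)J(A^{+r})\le\frac{(1+\eta)^2}{(1-2\eta)n}\log\frac1p+\frac{16\kappa T}{\eta^2n}.$$

Rearrange, using $(1-\eta)(1-2\eta)(1+\eta)^{-2}\ge1-5\eta$.

**Second inequality.** Let $\nu$ satisfy $\phi(\nu)\in A^{-r}$ and $I(\nu)<\infty$, and put $\mathbf Q=\nu^{\otimes n}$. Apply Lemma 1 with $\mathbf R=\Gamma[\phi(\nu)]^{\otimes n}$ and $\mathbf R'=\mathbf P$. By (3),

$$\mathsf{KL}(\mathbf Q\|\mathbf P)\le(1+\eta)nI(\nu)+\frac{2\kappa T}\eta,\qquad\mathbf Q(M\in A)\ge1-\frac{8\ell}{nr^2}\ge1-\eta .$$

Data processing gives $\mathsf{KL}(\mathbf Q\|\mathbf P)\ge\mathbf Q(M\in A)\log(1/p)-\log2$. Since $\eta\le1/5$,

$$\log\frac1p\le(1+\theta)nI(\nu)+\frac{13\kappa T}\theta+1 .$$

Take the infimum over $\nu$. ∎

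### B.3 Proof of Corollary 1

**Part 1.** Let $A=\{m:\operatorname{dist}(m,\mathcal G)>2\rho\}$, and let $0<\rho'<\rho$ be arbitrary. Suppose $I(\nu)\le\rho'^2/2$, and put $v=\phi(\nu)$. By (2), $\|v-\phi(\Gamma[v])\|_\infty\le\rho'$. So $\Gamma[v]$ is $\rho$-inexact and $\operatorname{dist}(v,\mathcal G)\le\rho'<\rho$. Hence $v\notin A^{+\rho}$.

This shows $J(A^{+\rho})\ge\rho^2/2$. Theorem 1 with $\theta=1/2$ and $r=\rho$ gives

$$\mathbf P(M\in A)\le\exp\big(1600\,\kappa T-n\rho^2/4\big)\le\delta .$$

**Part 2.** Let $\nu=\Gamma[v]$ be $n^{-1/2}$-inexact. By Lemma 1, $I(\nu)\le\kappa T/n$. Let $A$ be the closed $\epsilon$-ball around $\phi(\nu)$, so that $\phi(\nu)\in A^{-\epsilon}$. Theorem 1 with $\theta=1/2$ and $r=\epsilon$ gives
$$\mathbf P(M\in A)\ge e^{-28\kappa T-1}>\mathbf P(M\notin\mathcal G).$$
Hence $A$ meets $\mathcal G$. ∎

## Appendix C. Analysis for All Times

### C.1 Proof of Lemma 4

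Note that $K\ge n/8$.

**Step 1: Entropy production in a time window.** For $K\le j\le n$, let $D_j(t)$ be the relative entropy of $\mathbf P$ with respect to $\mathbf P^V$, both restricted to $\mathcal F^j_t$. We have $D_n(0)=0$, and Lemmas 1 and 2 give

$$D_n(t)-D_n(s)\le\kappa(t-s)\,n/K\le8\kappa(t-s).\tag{8}$$

In particular, all $D_j(t)$ are finite.

Fix $j\in\{K,\dots,n-1\}$. Under $\mathbf P^V$, the conditional law of the path of particle $j+1$ up to time $t$, given $\mathcal F^j_t$, is the restriction $\Gamma_{\le t}[V]$ of $\Gamma[V]$. Let $f_t=d\nu^{j,t}/d\Gamma_{\le t}[V]$. By the chain rule,

$$\mathbb E\log f_t(X^{j+1})=D_{j+1}(t)-D_j(t).$$

For $s\le t$, the measure $f_s\,\Gamma_{\le t}[V]$ is a probability measure. It draws a path from $\nu^{j,s}$ and continues it with the kernels $p_u(\cdot,V_u)$ for $s\le u<t$. Call its time-$t$ marginal $\chi^j_{s,t}$. By data processing,

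$$\mathbb E\,\mathsf{KL}\big(\nu^{j,t}_t\,\|\,\chi^j_{s,t}\big)\le\mathbb E\log\frac{f_t(X^{j+1})}{f_s(X^{j+1})}=\big[D_{j+1}(t)-D_{j+1}(s)\big]-\big[D_j(t)-D_j(s)\big].$$

The left side is nonnegative, and the right side telescopes over $j=K,\dots,n-1$. Since $D_k(t)$ is nondecreasing in $t$ for every $k$, the sum is at most $8\kappa(t-s)$ by (8). For $j$ uniform on $\{K,\dots,2K-1\}$, we conclude from (2) that

$$\big\|\mathsf H(\tilde\mu_t,\chi^j_{s,t})\big\|_2\le\sqrt{8\kappa(t-s)/K}.\tag{9}$$

**Step 2: Restoring the self-consistent field.** Fix $s$ and put $h_t=\|\mathsf H(\tilde\mu_t,S_{s,t}\tilde\mu_s)\|_2$, so that $h_s=0$. The laws $\chi^j_{s,t}$ and $S_{s,t}\tilde\mu_s$ both evolve from $\tilde\mu_s$, with fields $V_u$ and $\phi(S_{s,u}\tilde\mu_s)$ respectively. For each realization, Lemma 1 and (2) give

$$\mathsf H^2(\chi^j_{s,t},S_{s,t}\tilde\mu_s)\le\kappa\sum_{u=s}^{t-1}\|V_u-\phi(S_{s,u}\tilde\mu_s)\|^2 .$$

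By Lemma 2 and (2), $\|V_u-\phi(S_{s,u}\tilde\mu_s)\|_2\le2/\sqrt K+2h_u$. Combining this with (9), for $s<t\le s+w$,

$$h_t\le\sqrt{\kappa w}\,\Big(\frac5{\sqrt K}+2\max_{s\le u<t}h_u\Big).$$

If $w=1$, the maximum is zero. Otherwise $\sqrt{\kappa w}\le1/4$. In either case, induction gives $h_t\le10\sqrt{\kappa w/K}\le29\sqrt{\kappa w/n}$. ∎

### C.2 Proof of Theorem 2

The middle inequality holds because the particle system is an estimator. Write $\omega_u=\omega_{u,T}(n^{-1/2})$.

**Lower bound.** This is Le Cam's two-point argument. Let $\mathsf H(\mu,\mu')\le n^{-1/2}$, and let $m,m'$ be the two values to be estimated. Let $q,q'$ be the densities of the two laws of the sample together with the estimator's random seed. Then
$$\int\sqrt{qq'}\ge\Big(1-\frac1{2n}\Big)^n\ge\frac12.$$
For any estimator $\hat m$, the triangle and Cauchy–Schwarz inequalities give

$$\frac12\|m-m'\|\le\Big(\int\|\hat m-m\|^2q\Big)^{1/2}+\Big(\int\|\hat m-m'\|^2q'\Big)^{1/2}.$$

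Hence $\mathsf{Opt}_{s,T}(n)\ge\omega_s/4$.

**Upper bound.** By shifting time, assume $s=0$. The claim is immediate if no steps remain or if $n<4$, so assume otherwise. For all laws $\mu,\mu'$,

$$\|\phi(S_{u,T}\mu)-\phi(S_{u,T}\mu')\|\le\big(1+2\sqrt n\,\mathsf H(\mu,\mu')\big)\,\omega_u.\tag{10}$$

Indeed, the great-circle arc from $\sqrt\mu$ to $\sqrt{\mu'}$ in the unit sphere of $L^2$ consists of square roots of probability densities. Its length is at most $2\mathsf H(\mu,\mu')$. Cut it into pieces of length at most $n^{-1/2}$, and apply Definition 2 to each piece.

Let $0=t_0<\dots<t_N=T$ have gaps at most $w$. The initial particles are independent, so $\tilde\mu_0=\mu_0$ and

$$\phi(\tilde\mu_T)-\phi(\mu_T)=\sum_{i=1}^N\Big[\phi\big(S_{t_i,T}\,\tilde\mu_{t_i}\big)-\phi\big(S_{t_i,T}\,S_{t_{i-1},t_i}\tilde\mu_{t_{i-1}}\big)\Big].$$

Lemma 2 gives $\|M_T-\phi(\tilde\mu_T)\|_2\le3/\sqrt K\le9/\sqrt n$. By (10) and Lemma 4,

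$$\|M_T-\phi(\mu_T)\|_2\le\frac9{\sqrt n}+\big(1+58\sqrt{\kappa w}\big)\sum_{i=1}^N\omega_{t_i}.\tag{11}$$

If $\kappa>1/16$, then $w=1$ and $1+58\sqrt\kappa\le248\kappa$, which proves the claim.

If $\kappa\le1/16$, then $1/32\le\kappa w\le1/16$, and the prefactor in (11) is at most $16$. Take the interior grid points to be one residue class modulo $w$ in $\{1,\dots,T-1\}$. For the best class,

$$\sum_{i<N}\omega_{t_i}\le\frac1w\sum_{u=1}^{T-1}\omega_u\le32\kappa\sum_{u=1}^{T-1}\omega_u .$$

Finally, $\omega_T\le2/\sqrt n$ by (2). Substituting into (11) completes the proof. ∎

### C.3 Proof of Corollary 2

The first bound is Theorem 2 at each horizon $t\le T$, together with (3) at $t=0$. Since $\mu=\Gamma[\phi(\mu)]$, Lemma 1 gives
$$\mathsf{KL}(\mathbf P\|\mu^{\otimes n})\le n\kappa\sum_{t<T}\mathbb E\|M_t-\phi(\mu_t)\|^2\le\kappa T\Lambda^2. \qquad ∎$$

## Appendix D. Proof of Corollary 3

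By Corollary 1, it suffices to prove the free energy bound for the final marginal of every $\rho$-inexact trajectory $\Gamma[v]$. We use the interpolation argument of [24].

Fix $t$ and let $x_0\sim\Gamma[v]_t$. For $0\le s\le\gamma$, set $x_s=x_0-s\nabla U_{v_t}(x_0)+\sigma\beta_s$, where $\beta$ is an independent Brownian motion. The density $q_s$ of $x_s$ solves

$$\partial_sq_s=\nabla\cdot\big(q_s\,\mathbb E[\nabla U_{v_t}(x_0)\mid x_s=\cdot\,]\big)+\frac{\sigma^2}2\Delta q_s .$$

Put $e_s=\mathbb E|\nabla U_{\phi(q_s)}(x_s)-\nabla U_{v_t}(x_0)|^2$. Integration by parts and Young's inequality give

$$\frac d{ds}\mathcal E(q_s)\le-\mathcal D(q_s)+\sqrt{\mathcal D(q_s)\,e_s}\le-\frac34\mathcal D(q_s)+e_s .$$

By Assumption 2, $\sqrt{e_s}\le2L\|x_s-x_0\|_2+B\rho$. Expanding the square in $\mathcal D$ and integrating the cross term by parts gives $\mathbb E|\nabla U_{\phi(q_s)}(x_s)|^2\le\mathcal D(q_s)+\sigma^2Ld$. Since $\|x_s-x_0\|_2^2=s^2\mathbb E|\nabla U_{v_t}(x_0)|^2+\sigma^2sd$, we obtain

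$$e_s\le16L^2s^2\big(\mathcal D(q_s)+\sigma^2Ld+e_s\big)+8L^2\sigma^2sd+2B^2\rho^2 .$$

As $16L^2s^2\le1/5$, this gives $e_s\le\frac14\mathcal D(q_s)+13L^2\sigma^2\gamma d+3B^2\rho^2$. Therefore

$$\frac d{ds}\big(\mathcal E(q_s)-\mathcal E_*\big)\le-\lambda\big(\mathcal E(q_s)-\mathcal E_*\big)+13L^2\sigma^2\gamma d+3B^2\rho^2 .$$

Integrate over the $T$ steps. ∎

## Appendix E. Proof of Theorem 3

Let $[x]$ denote $x$ clipped to $[-\frac12,\frac12]$. A random sign with mean $f$ in this interval can be generated as $\operatorname{sign}(\Phi^{-1}(\frac{1+f}2)+Z)$, where $Z$ is standard Gaussian with distribution function $\Phi$. The shift is $2$-Lipschitz in $f$. By data processing, signs with means $f,f'$ satisfy
$$\mathsf R_\alpha\le2\alpha|f-f'|^2.\tag{12}$$
We also use the sharp Khintchine inequality: the average $a$ of $n$ fair signs satisfies $(2n)^{-1/2}\le\mathbb E|a|\le n^{-1/2}$.

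### E.1 Accumulation of Local Errors

The state is $(y,z)\in\{\pm1\}^2$, and $\phi=(y,z)/\sqrt2$. Write the field as $(a,b)/\sqrt2$. The new $y$ is a fair sign, and the new $z$ is an independent sign with mean $[b+|a|]$. By (12), Assumption 1 holds with $\kappa=8$.

After one population step, $(a,b)$ becomes $(0,[b+|a|])$ and then stays fixed. By (2), $\omega_{s,T}(r)\le3r$. From the uniform initial law, the population field is identically zero.

For the particles, $b_{t+1}=[b_t+|a_t|]+\zeta_{t+1}$ and $b_0=\zeta_0$, where the $\zeta_t$ are martingale differences with variance at most $1/n$. The $a_t$ are i.i.d. averages of fair signs. By Doob's and Chebyshev's inequalities, with probability at least $1-16(T+1)/T^2-25/T\ge1/2$,

$$\max_{t\le T}\Big|\sum_{u\le t}\zeta_u\Big|\le\frac T{4\sqrt n},\qquad\frac{0.5\,T}{\sqrt n}\le\sum_{t<T}|a_t|\le\frac{1.2\,T}{\sqrt n}.$$

Since $1.45\,T/\sqrt n<1/2$, induction shows that no clipping occurs on this event. Hence $b_T\ge T/(4\sqrt n)$ there, and $\|M_T\|_2\ge T/(8\sqrt n)$. ∎

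### E.2 Failure after $O(n\log n)$ Steps

This construction adapts the boosting attack of adaptive data analysis [20, 21]. Let $N=4000n+1$ and $R=\lceil\log_2n\rceil$. The state is $(u,y,z)\in\{\pm1\}^N\times\{\pm1\}\times\mathbb Z$, and $\phi=y$. Initially $u$ is uniform, $y=1$ and $z=0$. The label $u$ never changes. Round $j=1,\dots,N$ consists of:

1. one step that sets $y=u_j$;
2. $R$ steps that resample $y$ with mean $f(m)=[10m]$, where $m$ is the current field;
3. one step that adds $u_jy$ to $z$.

A final step sets $y=\operatorname{sign}(z)$. Thus $T=N(R+2)+1$, and $\kappa=200$ by (12). Under any $\Gamma[v]$, the resampled signs are independent of $u$. The final $z$ is then odd and symmetric, so $\phi(\Gamma[v]_T)=0$.

In the particle system, the increments of $z^1$ in different rounds are i.i.d. signs. Within a round, let $a_0$ be the field after the first step, and $a_r$ the field after $r$ resampling steps. Put $g(x)=\mathbb E[f(a_{R-1})\mid a_0=x]$. By exchangeability, the mean increment is $\beta=\mathbb E[a_0g(a_0)]$. By symmetry and monotone coupling, $g$ is odd and nondecreasing.

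Let $c_r=\min\{2^{r-1}/\sqrt n,\,1/4\}$. If $a_r\ge c_r$, then
$$f(a_r)-c_{r+1}\ge\min\{2^{r+2}/\sqrt n,\,1/4\}.$$
By Chebyshev's inequality, the event $a_{r+1}<c_{r+1}$ then has conditional probability at most $4^{-r-2}+16/n$. These bounds sum to at most $1/12+16R/n\le1/4$ for large $n$. Since $c_{R-1}=1/4$, we get $g(x)\ge1/4$ for $x\ge c_0$. Consequently,

$$\beta\ge\frac14\big(\mathbb E|a_0|-c_0\big)\ge\frac1{20\sqrt n}.$$

Hoeffding's inequality gives $\mathbf P(z^1_T<0)\le e^{-N\beta^2/2}\le e^{-5}$. So $\mathbb E[1-M_T]\le2e^{-5}$, and Markov's inequality gives $\mathbf P(M_T<1/2)\le4e^{-5}<0.1$. ∎

### E.3 Necessity of Noise

The state is $(u,z)\in\{1,\dots,N\}\times[0,1]$, and $\phi=(e_u,z)/\sqrt2\in\mathbb R^{N+1}$, where $e_u$ is a standard basis vector. Initially $u$ is uniform and $z=0$. Write the field as $(q,b)/\sqrt2$. The label $u$ is fixed, and

$$z\leftarrow\min\{1,\ 2z+|q_u|\}.$$

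Every particle has $q_u\ge1/n$, because it counts itself. Hence all particles have $z=1$ at time $T=\lceil\log_2(n+1)\rceil$.

Under any $\Gamma[v]$, we have $\mathbb E|q_u|\le\sqrt{2/N}$ at each step. So $\mathbb Ez_T\le2^T\sqrt{2/N}\le1/4$ for large $N$. The last coordinates of the two mean fields therefore differ by at least $3/(4\sqrt2)>1/2$. ∎

## Appendix F. Literature Review

**Particle algorithms.** The idea of following a conditional law given virtual particles comes from Das and Nagaraj [1]. Banerjee, Balasubramanian and Ghosal [4] later obtained $n^{-1/2}$ rates for the time-averaged Stein discrepancy of ordinary SVGD, using an identity for its joint entropy. Uniform-in-time results for SVGD and its Langevin-regularized version appear in [29, 30]. These works use the structure of SVGD, and we do not claim to improve their rates.

**Conditional laws and entropy.** Entropy increments in the number of particles are central to Lacker's hierarchy [7] and to the analysis of sequentially interacting diffusions in [25]. Both take the population law as the reference. Our reference is the conditionally independent system $\mathbf P^V$. Wang [10] approximates empirical measures by conditional laws in order to lift mean-field functional inequalities to $n$ particles. His method is the closest in spirit to Lemma 3, and it concerns free energies of gradient systems. Related decompositions occur in the weak convergence approach to large deviations [15] and in the study of mixtures of product measures [27].

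**Quantitative large deviations and moduli.** Concentration bounds for interacting diffusions go back at least to [28]. Non-asymptotic mean-field formulas for static product measures are the subject of nonlinear large deviations [26]. The Hellinger modulus was used by Donoho and Liu [17] to characterize minimax rates, chiefly for linear functionals. The lower bound in Theorem 2 is the standard one. The new part is that the particle method attains it, up to the stated sum, for nonlinear mean-field evolutions.

**Adaptive data analysis.** Fresh virtual particles correspond to sample splitting, and the ordinary system corresponds to reusing one sample. That noise permits such reuse is the insight of [20]. Lemma 1 is a form of the weak triangle inequality for Rényi divergence that is familiar in that literature [19].
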